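\documentclass[11pt]{article}
\usepackage[a4paper,width=159mm,top=25mm,bottom=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ed}{\mathbb{E}_{\mathrm{data}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Quantum Graph Convolutional Networks:\\
A Short Proof of the Gradient Variance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum graph convolutional networks process a graph with $N$ nodes and $C$
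features per node on registers of logarithmic size, and their use depends on
gradients that remain measurable as the graph grows. San Sebastian Sein
\textit{et al.}~\cite{source} showed that the expected gradient variance lies
between the orders $N^{-1}C^{-1}$ and $C^{-1}$, after at most one gate of the
ansatz is modified. This work gives a short proof of their result, with the same
leading constants. The variances before and after the modification add up to the
second moment of a single bilinear form in the data. That moment can be computed
with the circuit held fixed, so no expansion of the circuit, enumeration of edge
pairs or binomial summation is needed. The same calculation covers weighted
regular graphs and all propagation orders. It also shows that the IQP ansatz has
asymptotically the largest possible variance on large graphs.
\end{abstract}

\section{Introduction}

Graph convolutional networks classify the nodes of a graph by averaging features
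over neighborhoods and applying a trainable map~\cite{kipf}. Liao, Zhang and
Ferrie~\cite{liao} proposed quantum versions (QGCNs), in which the averaging acts
on a node register and a parameterized circuit acts on a feature register. Two of
these are the quantum simplified graph convolution (QSGC) and the quantum linear
graph convolution (QLGC). A survey of the area is given in Ref.~\cite{survey}.

A variational model is of little use if it has a \textit{barren plateau}, that
is, a gradient variance exponentially small in the number of
qubits~\cite{mcclean}. The main theoretical result of San Sebastian Sein et
al.~\cite[Sec.~6]{source} bounds this variance for the QSGC and the QLGC. Their
proof, the only one known to us, integrates out the angles one at a time and
obtains a sum with exponentially many terms. Each term is then averaged over the
data by sorting pairs of edges into four types. This produces eight
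expectations, which are evaluated through three sums over Hamming weights.
Further arguments construct auxiliary graphs for higher propagation orders and
redo the count for weighted edges.

In this work, the two averages are taken in the opposite order. A quarter-period
shift of one angle turns the cost into its derivative. The same shift shows that
the gate modification of Ref.~\cite{source} only multiplies the random circuit by
$i$. The variances before and after the modification are therefore the mean
squares of the real and imaginary parts of one overlap. Their sum is its mean
squared modulus, which we average over the data for a fixed circuit. Unitarity
then removes, to leading order, everything about the circuit except one matrix
element.

The tools are elementary, and several are borrowed. The model, the data
distribution and the gate modification come from Ref.~\cite{source}. The shift
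identity is a form of the parameter-shift rule~\cite{mitarai}. It appears in
Ref.~\cite[App.~C.3]{source}, where it is applied to the QLGC coefficients after
the main calculation is complete. Arrasmith et al.~\cite{arrasmith} used
parameter shifts to relate gradient concentration to cost concentration in
general. Our data average is a standard second-moment calculation, of the kind
used for $U$-statistics~\cite{hoeffding}.

The contributions are:
\begin{itemize}
\item A short, self-contained proof of the upper bound, the lower bound, the
expected behavior and the IQP value in Ref.~\cite{source}, for both
architectures.
\item A proof that the expected behavior, derived there from a heuristic
hypothesis, holds for every ansatz that starts with a layer of general
single-qubit rotations.
\item An answer, for large graphs, to the question in
Ref.~\cite[App.~B.7.1]{source} of whether the constant in the upper bound is
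tight.
\end{itemize}
The experiments and the complexity comparison of Ref.~\cite{source} are separate
from this result and are not considered here.

Sec.~\ref{sec:model} recalls the models, Sec.~\ref{sec:results} states the
results, and Sec.~\ref{sec:conclusion} concludes. The whole proof of the main
theorem consists of Appendix~\ref{app:proof} and Lemma~\ref{lem:input}.
Appendix~\ref{app:general} contains the supplementary results.

\section{Quantum Graph Convolutional Networks}\label{sec:model}

\subsection{Graph filters}

Consider an undirected graph on $N$ nodes with nonnegative edge weights. Let
$\tilde A$ be its adjacency matrix with self-loops, $\tilde D$ the diagonal
matrix of row sums of $\tilde A$, and
$\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. A QGCN of propagation order $p$
mixes the node features by a \textit{filter}
\begin{equation}\label{eq:filter}
B=\hat A^p\quad\text{(QSGC)},\qquad\qquad
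B=\sum_{r=1}^p c_r\hat A^r\quad\text{(QLGC)}.
\end{equation}
As in the analysis of Ref.~\cite[App.~C.3]{source}, the coefficients satisfy
$c_r\ge0$ and $\sum_r c_r=1$.

\subsection{Ansatz and cost function}

Node $j$ has an input state $x_j$ and a target state $y_j$, written as real unit
column vectors. The ansatz on the feature register is
\begin{equation}\label{eq:ansatz}
U(\theta)=W_{D+1}\,e^{-i\theta_DV_D}W_D\cdots e^{-i\theta_1V_1}W_1 ,
\end{equation}
where $D\ge1$, the $W_\eta$ are fixed unitaries, and the $V_\eta$ are Hermitian
with $V_\eta^2=I$. For any matrix $M$ on this register, define the overlap
\begin{equation}\label{eq:z}
z(M)=\frac1N\sum_{j,l=1}^N B_{jl}\;y_j^TMx_l .
\end{equation}
The cost function is $\cL(\theta)=-\Re z(U(\theta))$.

\section{Trainability and Gradient Variance Bounds}\label{sec:results}

\subsection{Assumptions}\label{sec:assumptions}

We work under the assumptions of Ref.~\cite{source}.

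First, the graph is weighted $k$-regular, meaning that $\tilde D=(k+1)I$. Then
$\hat A$ is symmetric, has nonnegative entries, and has rows summing to one.
Powers and convex combinations keep these three properties, so $B$ has them too.
Nothing else about the graph will be used.

Second, the features fill the register: $C=2^n$ for $n\ge1$ qubits. Padding is
discussed in Sec.~\ref{sec:general}.

Third, all inputs, targets and angles are independent. Each target is a uniformly
random computational basis vector. Each input is distributed as $b/\sqrt{w(b)}$,
where $b$ is a uniformly random nonzero string in $\{0,1\}^C$ and $w$ is the
Hamming weight. Each angle is uniform on $[-\pi,\pi]$.

The quantity to be bounded is the \textit{expected gradient variance}
\[
\cV=\Ed\big[\Var_\theta(\partial_\mu\cL)\big],
\qquad \partial_\mu=\partial/\partial\theta_\mu .
\]

\subsection{Bounds and expected behavior}

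The \textit{flipped} ansatz $U'$ is obtained by replacing one gate $W_\lambda$
with $V_\lambda W_\lambda$. Let $\cV'$ be its expected gradient variance, and
call $U$ \textit{efficient} if $\cV\ge\cV'$. Proposition~\ref{prop:explicit}
shows that this is the notion used in Ref.~\cite{source}. Flipping the same gate
twice restores $U$, so at least one of $U$ and $U'$ is efficient.

Let $u=C^{-1/2}(1,\dots,1)^T$ be the uniform superposition, and set
\begin{equation}\label{eq:K}
q=\E_\theta\big|u^TU(\theta)u\big|^2,\qquad
\tau=\frac{\Tr(B^2)}{N^2},\qquad
K=q+\frac{1-q}{N}+\tau .
\end{equation}
Here $0\le q\le1$, and $0\le\tau\le1/N$ because
$\sum_{j,l}B_{jl}^2\le\sum_{j,l}B_{jl}=N$. For the first order QSGC on an
unweighted $k$-regular graph, $\tau=1/(N(k+1))$.

\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:assumptions},
$\E_\theta[\partial_\mu\cL]=0$, the numbers $\cV$ and $\cV'$ do not depend on
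$\mu$ or $\lambda$, and
\begin{equation}\label{eq:main}
\Big(1-\frac1C\Big)\frac{K}{2C}\;\le\;\cV+\cV'\;\le\;
\Big(1+\frac3C\Big)\frac{K}{2C}.
\end{equation}
Moreover, with absolute implied constants:
\begin{enumerate}
\item[(i)] \textbf{Upper bound.} Every ansatz satisfies
\[
\cV\le(1+\tau)\Big(\frac1{2C}+\frac3{2C^2}\Big)=\Theta(C^{-1}).
\]
\item[(ii)] \textbf{Lower bound.} Every efficient ansatz satisfies
\[
\cV\ge\frac14\Big(\frac1N+\tau\Big)\Big(\frac1C-\frac1{C^2}\Big)
=\Theta(N^{-1}C^{-1}).
\]
\item[(iii)] \textbf{Expected behavior.} Every efficient ansatz satisfies
$\cV=\Theta(qC^{-1}+N^{-1}C^{-1})$. In particular, if $q=\Theta(C^{-1})$, then
$\cV=\Theta(C^{-2}+N^{-1}C^{-1})$.
\item[(iv)] \textbf{IQP ansatz.} The instantaneous quantum polynomial ansatz
\[
U=H^{\otimes n}\exp\Big(i\sum_j\theta_jZ_j+i\sum_{j<l}\theta_{jl}Z_jZ_l\Big)
H^{\otimes n}
\]
has $\cV=\cV_{\mathrm{IQP}}=(1+\tau)\big(\frac1{4C}+O(C^{-2})\big)
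=\Theta(C^{-1})$.
\end{enumerate}
\end{theorem}

With $\tau=1/(N(k+1))$, parts (i)--(iv) are the estimates of
Ref.~\cite[Apps.~B.7--B.9]{source}, including their leading constants. Other
filters give the extensions to weighted graphs and higher orders in
Ref.~\cite[App.~C]{source}.

Those results are phrased through the products
$D_\alpha=W_{D+1}V_D^{\alpha_D}W_D\cdots V_1^{\alpha_1}W_1$ and the numbers
$Z_\alpha=Nz(D_\alpha)$, where $\alpha\in\{0,1\}^D$. The next statement recovers
the explicit variance formula of Ref.~\cite{source} and translates between the
two notations. The proof of Theorem~\ref{thm:main} does not use it.

\begin{proposition}\label{prop:explicit}
For any fixed data and any real matrix $B$,
\begin{equation}\label{eq:explicit}
\Var_\theta(\partial_\mu\cL)=\frac1{2^{D+1}N^2}\sum_\alpha
\Big[(-1)^{w(\alpha)}\Re(Z_\alpha^2)+|Z_\alpha|^2\Big].
\end{equation}
An ansatz is efficient if and only if
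$\Ed\sum_\alpha(-1)^{w(\alpha)}\Re(Z_\alpha^2)\ge0$. Furthermore,
$q=2^{-D}\sum_\alpha|u^TD_\alpha u|^2$.
\end{proposition}

\subsection{Interpreting the results}

By part (iii), an efficient ansatz keeps a variance of order at least $q/C$
however large the graph is. If $q=\Omega(1/C)$ and $C$ is polylogarithmic in $N$,
the expected variance is thus at least inverse polylogarithmic in $N$.
Efficiency cannot be omitted: the matrix $ie^{-i\theta Y_1}$ is purely imaginary,
so its cost is identically zero.

Ref.~\cite[App.~B.8]{source} obtains the expected behavior by supposing that the
numbers $|u^TD_\alpha u|^2$ have order $1/C$, as overlaps of random states do.
Part (iii) needs this only for their mean. For a common class of circuits, both
this hypothesis and efficiency can be proved.

\begin{proposition}\label{prop:euler}
Suppose that the ansatz starts by applying
$e^{-i\phi_3Z}e^{-i\phi_2Y}e^{-i\phi_1Z}$ to every qubit, with separate
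parameters for each qubit. Then $\cV=\cV'$ and $q=1/C$. Hence
$\cV=\Theta(C^{-2}+N^{-1}C^{-1})$ at every depth.
\end{proposition}

The Strongly Entangling Layers circuit~\cite{schuld}, used in the experiments of
Ref.~\cite{source}, has this form.

Parts (i) and (iv) differ by a factor of two, and Ref.~\cite{source} leaves open
whether a better ansatz can close the gap. On large graphs none can.

\begin{proposition}\label{prop:optimal}
For a given filter and a given $C$, every ansatz satisfies
$\cV\le(1+8/N)\,\cV_{\mathrm{IQP}}$.
\end{proposition}

\subsection{Generalizing the results}\label{sec:general}

Three further settings are treated in Ref.~\cite{source}. Each is handled by the
same calculation, as shown in Appendix~\ref{app:extensions}.

\paragraph{Trainable filters.} If the QLGC coefficients are also initialized at
random, independently of everything else, Theorem~\ref{thm:main} holds with
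$\tau$ replaced by its mean. The derivative in $c_r$ has the same variance as a
gradient component of the QSGC of order $r$. One choice between $U$ and $U'$
gives the order in part (iii) for all these derivatives at once.

\paragraph{Semi-supervision.} Suppose that each target is kept with probability
$\rho$, independently, and is otherwise replaced by zero. The expected variance
then lies between $\rho^2\cV$ and $\rho\cV$. Ref.~\cite{source} states a uniform
factor $\rho$, but the terms involving two different targets acquire $\rho^2$.
Its conclusion, that all orders are preserved when $\rho=\Theta(1)$, is
unaffected.

\paragraph{Padding.} Suppose that the register has dimension $d=2^n$, with
$d/2<C\le d$. Ref.~\cite[App.~B.10]{source} models this case by targets uniform
on all $d$ basis vectors, and by strings $b\in\{0,1\}^d$ uniform subject to
$1\le w(b)\le C$. All orders in Theorem~\ref{thm:main} remain valid in this
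model.

\section{Conclusion}\label{sec:conclusion}

The gradient variance bounds for QGCNs follow from a shift of one angle and one
second-moment identity. Up to a relative error $O(1/C)$, the combined variance of
an ansatz and its flip depends on the circuit only through $q$, and on the edges
of the graph only through $\tau$. Since $\tau\le1/N$ for every filter, edge
weights and propagation order cannot change its order of magnitude.

Like the original result, these bounds are averages over independent features and
labels. Natural next steps are to allow labels that are correlated with the
features or with the graph, and to control the fluctuation of the variance from
one dataset to another.

\begin{thebibliography}{99}

\bibitem{source}
P.~San Sebastian Sein, T.~Iosif, T.~G.~Limb\"ack-Stokin, K.~I.~Lo and Y.~Liao,
``Quantum Graph Convolutional Networks: Implementation and Trainability
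Analysis,'' arXiv:2609.19983 (2026).

\bibitem{kipf}
T.~N.~Kipf and M.~Welling, ``Semi-Supervised Classification with Graph
Convolutional Networks,'' \textit{International Conference on Learning
Representations} (2017).

\bibitem{liao}
Y.~Liao, X.-M.~Zhang and C.~Ferrie, ``Graph Neural Networks on Quantum
Computers,'' arXiv:2405.17060 (2024).

\bibitem{survey}
Z.~Sharifi and H.~Shirazi, ``Quantum Graph Neural Networks: Architectures,
Trainability, and Applications,'' arXiv:2611.17886 (2026).

\bibitem{mcclean}
J.~R.~McClean, S.~Boixo, V.~N.~Smelyanskiy, R.~Babbush and H.~Neven, ``Barren
plateaus in quantum neural network training landscapes,'' \textit{Nature
Communications} 9, 4812 (2018).

\bibitem{mitarai}
K.~Mitarai, M.~Negoro, M.~Kitagawa and K.~Fujii, ``Quantum circuit learning,''
\textit{Physical Review A} 98, 032309 (2018).

\bibitem{arrasmith}
A.~Arrasmith, Z.~Holmes, M.~Cerezo and P.~J.~Coles, ``Equivalence of quantum
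barren plateaus to cost concentration and narrow gorges,'' \textit{Quantum
Science and Technology} 7, 045015 (2022).

\bibitem{hoeffding}
W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,''
\textit{Annals of Mathematical Statistics} 19, 293--325 (1948).

\bibitem{schuld}
M.~Schuld, A.~Bocharov, K.~M.~Svore and N.~Wiebe, ``Circuit-centric quantum
classifiers,'' \textit{Physical Review A} 101, 032308 (2020).

\bibitem{nemkov}
N.~A.~Nemkov, E.~O.~Kiktenko and A.~K.~Fedorov, ``Fourier expansion in
variational quantum algorithms,'' arXiv:2304.03787 (2023).

\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{APPENDIX}\end{center}

\section{Trainability calculation: proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Shifting one angle}\label{app:shift}

If $V^2=I$, then $e^{-itV}=I\cos t-iV\sin t$, and so
$-iVe^{-itV}=e^{-i(t+\pi/2)V}$. Differentiating inserts a factor $-iV_\mu$ next
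to a rotation, and flipping inserts a factor $V_\lambda$. With $e_\mu$ the
coordinate vectors of the parameter space, this gives
\begin{equation}\label{eq:shift}
\partial_\mu U(\theta)=U\big(\theta+\tfrac\pi2e_\mu\big),\qquad
U'(\theta)=i\,U\big(\theta+\tfrac\pi2e_\lambda\big).
\end{equation}
The derivative of a periodic function has mean zero, and shifts preserve the
uniform distribution of the angles modulo $2\pi$. Since $z$ is linear,
\begin{equation}\label{eq:reim}
\cV=\E\big[(\Re z(U))^2\big],\qquad
\cV'=\E\big[(\Im z(U))^2\big],\qquad
\cV+\cV'=\E|z(U)|^2,
\end{equation}
where $\E$ runs over both angles and data. Neither $\mu$ nor $\lambda$ appears on
the right.

\subsection{Averaging over the data}\label{app:data}

The distribution of an input $x$ is invariant under permutations of the
coordinates, so $\E x=\sqrt a\,u$ for some $a\ge0$. Let $\Gamma$ be the
covariance matrix of $x$. Because $\|x\|=1$, we have $\Tr\Gamma=1-a$.

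Fix a matrix $M$. Write $z(M)=N^{-1}\sum_jy_j^TMv_j$, where
$v_j=\sum_lB_{jl}x_l$. Independence and the unit row sums of $B$ give
\[
\E[v_jv_l^T]=a\,uu^T+(B^2)_{jl}\,\Gamma,\qquad\qquad
C\,\E[y_ly_j^T]=\begin{cases}uu^T,&j\ne l,\\ I,&j=l.\end{cases}
\]
Insert these into
$\Ed|z(M)|^2=N^{-2}\sum_{j,l}\Tr\big(M\,\E[v_jv_l^T]\,M^\dagger\,
\E[y_ly_j^T]\big)$. The entries of $B^2$ sum to $N$, and its diagonal entries sum
to $N^2\tau$. Therefore
\begin{equation}\label{eq:identity}
\begin{split}
C\,\Ed|z(M)|^2={}&a\Big(1-\frac1N\Big)|u^TMu|^2+\frac aN\|Mu\|^2\\
&+\tau\Tr(M\Gamma M^\dagger)+\Big(\frac1N-\tau\Big)u^TM\Gamma M^\dagger u .
\end{split}
\end{equation}
All four terms are nonnegative. The second and third come from $j=l$, and the
other two from $j\ne l$.

\subsection{Bounds for the expected variance}

Take $M=U(\theta)$. By unitarity, $\|Uu\|=1$ and $\Tr(U\Gamma U^\dagger)=1-a$.
Averaging Eq.~\eqref{eq:identity} over $\theta$ yields
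\begin{equation}\label{eq:sum}
C(\cV+\cV')=a(K-\tau)+(1-a)\tau+\Big(\frac1N-\tau\Big)\varepsilon ,
\end{equation}
where $\varepsilon=\E_\theta[u^TU\Gamma U^\dagger u]$ lies between $0$ and the
operator norm $\|\Gamma\|$. By Lemma~\ref{lem:input}, both $a$ and $1-a$ lie
within $1/(2C)$ of $1/2$, and $\|\Gamma\|\le1/C$. The first two terms therefore
add up to within $K/(2C)$ of $K/2$. The last lies in $[0,K/C]$, because
$K\ge1/N$. This proves Eq.~\eqref{eq:main}.

Every ansatz has $\cV\le\cV+\cV'$, and an efficient one has
$\cV\ge(\cV+\cV')/2$. Parts (i), (ii) and (iii) now follow, in this order, from
\[
K\le1+\tau,\qquad K\ge\frac1N+\tau,\qquad
\max\Big(q,\frac1N\Big)\le K\le q+\frac2N .
\]

For part (iv), write the IQP circuit as
$U=\exp(i\sum_j\theta_jX_j+i\sum_{j<l}\theta_{jl}X_jX_l)$. It has $u$ as an
eigenvector, so $q=1$ and $K=1+\tau$. Flipping at the generator $-X_1$ gives
$U'=-UX_1$. The matrix $X_1$ permutes the coordinates and so preserves the input
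distribution. Hence $\cV'=\cV$, and Eq.~\eqref{eq:main} gives the stated value.
\qed

\section{Supplementary results and generalizations}\label{app:general}

\subsection{Explicit form of the variance}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We use the standard trigonometric expansion of a circuit; see, for example,
Ref.~\cite[Sec.~II]{nemkov}. Expanding each rotation gives
$z(U)=N^{-1}\sum_\alpha(-i)^{w(\alpha)}f_\alpha(\theta)Z_\alpha$. Here $f_\alpha$
is the product over $\eta$ of $\cos\theta_\eta$ if $\alpha_\eta=0$ and of
$\sin\theta_\eta$ if $\alpha_\eta=1$. Since
$\E_\theta[f_\alpha f_\beta]=2^{-D}\delta_{\alpha\beta}$,
\[
\E_\theta\big[z(U)^2\big]=\frac1{2^DN^2}\sum_\alpha(-1)^{w(\alpha)}Z_\alpha^2,
\qquad
\E_\theta|z(U)|^2=\frac1{2^DN^2}\sum_\alpha|Z_\alpha|^2 .
\]
By Eq.~\eqref{eq:shift},
$\Var_\theta(\partial_\mu\cL)=\E_\theta[(\Re z(U))^2]$. The relation
$2(\Re z)^2=\Re(z^2)+|z|^2$ then gives Eq.~\eqref{eq:explicit}. By
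Eq.~\eqref{eq:reim}, $\cV-\cV'=\Re\E[z(U)^2]$, which gives the criterion for
efficiency. Expanding $u^TUu$ in the same way gives the formula for $q$.
\end{proof}

\subsection{Example: a first layer of single-qubit rotations}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
This is the usual Pauli twirling argument. Multiplying
$e^{-i\phi_3Z}e^{-i\phi_2Y}e^{-i\phi_1Z}$ on the right by $iZ$ replaces $\phi_1$
with $\phi_1-\pi/2$. Multiplying it on the right by $iY$ replaces
$(\phi_1,\phi_2)$ with $(-\phi_1,\phi_2-\pi/2)$. The distribution of $U$ is
therefore invariant under right multiplication by $iZ_j$, by $iY_j$, and by their
product $iX_j$.

As $X_1$ preserves the input distribution, $z(U)$ and $iz(U)$ have the same
distribution. Thus $\cV=\cV'$ by Eq.~\eqref{eq:reim}. Next, the $C$ vectors
$h=Z_1^{\beta_1}\cdots Z_n^{\beta_n}u$, with $\beta\in\{0,1\}^n$, form an
orthonormal basis. Each satisfies $\E_\theta|u^TUh|^2=q$, and summing over them
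gives $Cq=1$.
\end{proof}

\subsection{Optimality of the IQP ansatz}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Let $R=(U+\overline U)/2$ be the entrywise real part of $U$, so that $\|R\|\le1$.
The data are real, hence $\Re z(U)=z(R)$. It follows that $C\cV$ is the average
over $\theta$ of Eq.~\eqref{eq:identity} with $M=R$.

Since $u^TR\Gamma R^Tu\le\Tr(R\Gamma R^T)\le1-a$, the last three terms add up to
at most $a/N+(1-a)/N=1/N$. With the other angles fixed, $u^TRu$ is a linear
combination of $\cos\theta_1$ and $\sin\theta_1$ that is bounded by one in
absolute value. Its mean square is therefore at most $1/2$, and
$C\cV\le a/2+1/N$.

For the IQP ansatz, $K-\tau=1$ and $\cV=\cV'$, so Eq.~\eqref{eq:sum} gives
$C\cV_{\mathrm{IQP}}\ge a/2$. The claim follows because $a\ge1/4$ by
Lemma~\ref{lem:input}.
\end{proof}

\subsection{Trainable filters, semi-supervision and padding}
\label{app:extensions}

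\paragraph{Trainable filters.} For each coefficient vector $c$, the derivative
$\partial_\mu\cL$ has mean zero over $\theta$. Its variance over $(c,\theta)$ is
thus the average over $c$ of its variance over $\theta$. Eq.~\eqref{eq:sum}
depends on $c$ only through $\tau$, and is affine in $\tau$. The rest of
Appendix~\ref{app:proof} therefore applies with $\E_c\tau$ in place of $\tau$.
The derivative $\partial\cL/\partial c_r$ is the cost for the filter $\hat A^r$.
By Eq.~\eqref{eq:shift}, that cost has the same distribution as each of its angle
derivatives.

To choose one ansatz for all filters, let $F(M)$ be the sum of the first two
terms in Eq.~\eqref{eq:identity}. It does not involve $B$, and
$F(U)=F(\Re U)+F(\Im U)$, with real and imaginary parts taken entrywise. By
Eqs.~\eqref{eq:reim} and~\eqref{eq:identity}, $C\cV\ge\E_\theta F(\Re U)$ and
$C\cV'\ge\E_\theta F(\Im U)$. One of $U$ and $U'$ therefore has expected variance
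at least
\[
\frac{\E_\theta F(U)}{2C}=\frac a{2C}\Big(q+\frac{1-q}N\Big)
\]
for every filter on $N$ nodes. As $a\ge1/4$, this has the same order as the upper
bound in Eq.~\eqref{eq:main}.

\paragraph{Semi-supervision.} Deleting targets multiplies $\E[y_ly_j^T]$ by
$\rho$ if $j=l$ and by $\rho^2$ otherwise. Each of the four nonnegative terms in
Eq.~\eqref{eq:identity} is thus multiplied by $\rho$ or by $\rho^2$. Taking
$M=\Re U$ and averaging over $\theta$ proves the claim.

\paragraph{Padding.} The input is still a unit vector with a
permutation-invariant distribution. So Eq.~\eqref{eq:sum} holds with $d$ in place
of $C$, and the IQP ansatz still has $q=1$ and $\cV=\cV'$.

For $1\le w<d/4$, the weight $d/2-w$ is allowed, exceeds $d/4$, and has at least
as many strings as $w$. Hence $w(b)\ge d/4$ with probability at least $1/2$, and
$\sqrt a=\E\sqrt{w(b)/d}\ge1/4$. Together with
$\varepsilon\le\Tr\Gamma=1-a$, Eq.~\eqref{eq:sum} gives
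\[
\frac1{16}\Big(q+\frac{1-q}N\Big)\le d\,(\cV+\cV')\le q+\frac1N .
\]
Since $C\le d<2C$, the orders in parts (i)--(iv) follow as before.

\section{Helper lemma}

Only one fact specific to the multi-hot inputs is needed for
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:input}
Let $C\ge2$, and let $x=b/\sqrt{w(b)}$ for a uniformly random nonzero
$b\in\{0,1\}^C$. Write $\sqrt a\,u$ for its mean and $\Gamma$ for its covariance
matrix. Then
\[
\Big|a-\frac12\Big|\le\frac1{2C},\qquad\qquad \|\Gamma\|\le\frac1C .
\]
\end{lemma}

\begin{proof}
Put $s=u^Tx=\sqrt{w(b)/C}$, so that $a=\E[s^2]-\Var(s)$. Over all $2^C$ strings,
$w/C$ has mean $1/2$ and variance $1/(4C)$. Removing the zero string raises the
mean by $1/(2(2^C-1))\le1/(2C)$. It cannot raise the mean of $(w/C-1/2)^2$, which
is maximal at that string. Since $|s-2^{-1/2}|\le\sqrt2\,|s^2-1/2|$, we obtain
\[
\frac12\le\E[s^2]\le\frac12+\frac1{2C},\qquad\qquad
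\Var(s)\le\E\big[(s-2^{-1/2})^2\big]\le\frac1{2C}.
\]
This proves the bound on $a$.

By permutation symmetry, $\Gamma$ is a linear combination of $I$ and $uu^T$. Its
eigenvalue on $u$ is $\Var(s)\le1/(2C)$. Its other $C-1$ eigenvalues are equal
and add up to $1-\E[s^2]\le1/2$, so each is at most $1/(2(C-1))\le1/C$.
\end{proof}

\end{document}
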